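# Compression-Based Clustering into $J$ Clusters Has Duality Gap Exactly $J$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the data compression objective of X. Ma can be minimized on arbitrary high-dimensional data. We apply the Dantzig–Wolfe decomposition across the $J$ clusters instead of across database hosts, which makes every subproblem solvable in polynomial time. We prove that the worst-case ratio between the primal and dual values is exactly $J$. For fixed $J$ and $\epsilon$, the proof gives a deterministic polynomial-time $(J+\epsilon)$-approximation algorithm, with no assumption on the sizes, separation or covariance matrices of the clusters. We also prove that, under the Small-Set Expansion Hypothesis, the factor $J-\epsilon$ is NP-hard to achieve, even with any constant number of additional clusters.

## I. Introduction

One way to cluster data is to choose the partition that compresses them best, using one Gaussian encoder per cluster. Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ be the data samples, and let $\mathcal C=(C_1,\dots,C_J)$ be a partition of their indexes, with empty clusters allowed. Let $p_i=|C_i|/N$, and let $\boldsymbol\Sigma_i$ be the empirical covariance matrix of $C_i$. For a noise level $\sigma^2>0$, Ma [1] minimizes
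$$
L(\mathcal C)=2H(p_1,\dots,p_J)+\sum_{i=1}^J p_i\log\det\left(\mathbf I+\boldsymbol\Sigma_i/\sigma^2\right).\tag{1}
$$
We have subtracted the constant $D\log\sigma^2$ from the formula in [1], so that $L/2$ is a nonnegative coding rate. We denote the minimum by $L_J^*$. Fractional memberships are allowed in [1], but the objective is concave in them, so the minimum is the same.

Closely related objectives underlie the classification EM algorithm [2], segmentation by lossy compression [3], and cross-entropy clustering [4]. These works use local or greedy search. The method of [1] is also a descent method. Its inner step is decomposed across database hosts, and a vanishing duality gap is stated for that step, in which the covariance parameters are frozen. We do not use that statement.

None of these methods comes with a worst-case approximation factor for (1). Blömer, Brauer and Bujna [5] obtain $(1+\epsilon)$-approximations for the classification likelihood, but only for spherical Gaussians and restricted instances. To our knowledge, no factor independent of $N$, $D$ and $\sigma$ is known for general covariance matrices, even when $J=2$.

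In this paper, we ask what the decomposition of [1] achieves when it is made across clusters, and whether any efficient method achieves more. We prove the following for every $J\ge2$.

1. The worst-case ratio between $L_J^*$ and the dual value is exactly $J$ (Theorem III.4).
2. For fixed $J$ and $\epsilon$, a partition of cost at most $(J+\epsilon)L_J^*$ can be found in polynomial time (Theorem III.5).
3. Under the Small-Set Expansion Hypothesis [10], achieving $(J-\epsilon)L_J^*$ is NP-hard (Theorem IV.4).

Our relaxation is of the type used by Chekuri and Ene [6] for submodular cost allocation. For monotone submodular costs, Mizutani [7] showed that its gap is $J/2$. That result does not apply to (1), where each log-determinant is multiplied by a cluster size that changes during rounding. Rounding at the level $1/J$ can lose a factor $J$ in each of the two quantities, giving the bound $J^2$. We use random thresholds that sum to one, a device found in [8] and [9]. The main new ingredient is Lemma III.2, which controls both losses with a single factor $J$.

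The closest hardness results are those of Hardt and Moitra [11] on subspace recovery and of Manurangsi [12] on hypergraph bisection. From [11] we take the idea of encoding incidences by generic vectors. Our Lemmas IV.1 and IV.3 extend [12, Lemma 4] from two parts to $J$ parts, and from sets of density $1/2$ to sets of arbitrarily small constant density. As in [12] and [13], we use tuples of graph vertices up to permutation. In place of the "It Ain't Over Till It's Over" theorem [14] used in [12], we give a direct martingale argument, in the spirit of [15].

Section II describes the algorithm. Section III determines the duality gap, Section IV proves the hardness result, and Section V concludes.

*Notation:* Vectors and matrices are in bold face, and $\preceq$ is the positive semidefinite order. Logarithms are natural, and $H$ is the entropy function. The probability simplex in $\mathbb R^J$ is $\Delta_J$. In statements about running time, the data and $\sigma^2$ are rational.

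## II. Clustering Algorithm

The algorithm has four steps.

In the first step, we fix the cluster sizes and guess the cluster means, as in [1]. A *profile* $\pi$ is a list of at most $J$ pairs $(n_i,\mathbf c_i)$, where the $n_i$ are positive integers with sum $N$ and $\mathbf c_i\in\mathbb R^D$. Put $\tilde p_i=n_i/N$. For $T\subseteq\{1,\dots,N\}$, define
$$
\mathbf M_i(T)=\frac1{n_i\sigma^2}\sum_{n\in T}(\mathbf x_n-\mathbf c_i)(\mathbf x_n-\mathbf c_i)^\top,\qquad
f_i(T)=\tilde p_i\log\det(\mathbf I+\mathbf M_i(T)).
$$
The primal problem for $\pi$ is to minimize $2H(\tilde{\mathbf p})+\sum_i f_i(C_i)$ over partitions with $|C_i|=n_i$. The best $\mathbf c_i$ is the mean of $C_i$, so minimizing also over $\pi$ gives $L_J^*$.

In the second step, we dualize the size constraints and the constraints that each sample lies in exactly one cluster. The dual problem has one subproblem per cluster:
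$$
R(\pi)=2H(\tilde{\mathbf p})+\max_{\mathbf u,\mathbf z}\Big\{\sum_n u_n+\sum_i z_in_i+\sum_i\min_T\Big[f_i(T)-\sum_{n\in T}(u_n+z_i)\Big]\Big\}.
$$
Let $R_J^*=\inf_\pi R(\pi)$. Weak duality gives $R_J^*\le L_J^*$.

Each $f_i$ is submodular. Indeed, adding $\mathbf v\mathbf v^\top$ to $\mathbf M$ raises $\log\det(\mathbf I+\mathbf M)$ by $\log(1+\mathbf v^\top(\mathbf I+\mathbf M)^{-1}\mathbf v)$, which decreases as $\mathbf M$ increases.

By linear programming duality, the maximum above equals the least value of $\sum_i\mathbb E f_i(T_i)$ over random sets $T_i$ whose marginals $a_{ni}=\mathbb P(n\in T_i)$ satisfy
$$
a_{ni}\ge0,\qquad\sum_i a_{ni}=1,\qquad\sum_n a_{ni}=n_i.\tag{2}
$$
Lovász [16] showed that, for given marginals, the expectation of a submodular function is minimized by the level set $T_i(s)=\{n:a_{ni}\ge s\}$, with $s$ uniform on $[0,1]$. He also showed that this expectation is convex in the marginals. Hence $R(\pi)$ is the minimum over (2) of the convex function
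$$
F_\pi(\mathbf a)=2H(\tilde{\mathbf p})+\sum_i\int_0^1 f_i(T_i(s))\,ds.
$$
Its values and subgradients can be computed to any precision by sorting. The ellipsoid method [17] therefore finds a feasible $\mathbf a$ with additive error at most $\zeta$, in time polynomial in the input size and $\log(1/\zeta)$.

In the third step, we restrict the guesses to a finite list. Call $\pi$ a *$t$-profile* if each $\mathbf c_i$ is the average of $t$ data samples, with repetition allowed. The next lemma adapts the sampling argument of Inaba, Katoh and Imai [18].

**Lemma II.1.** *Some $t$-profile satisfies $R(\pi)\le(1+1/t)L_J^*$.*

*Proof.* Rescale so that $\sigma=1$. Consider a nonempty cluster of an optimal partition, with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$. Let $\lambda_d$ be the eigenvalues of $\boldsymbol\Sigma$. Let $\mathbf c$ be the average of $t$ independent uniform samples from the cluster, and put $\mathbf v=\mathbf c-\boldsymbol\mu$.

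The second moment matrix about $\mathbf c$ is $\boldsymbol\Sigma+\mathbf v\mathbf v^\top$, and $\mathbb E\,\mathbf v\mathbf v^\top=\boldsymbol\Sigma/t$. The expected increase of the log-determinant is thus
$$
\mathbb E\log\left(1+\mathbf v^\top(\mathbf I+\boldsymbol\Sigma)^{-1}\mathbf v\right)\le\frac1t\sum_d\frac{\lambda_d}{1+\lambda_d}\le\frac1t\log\det(\mathbf I+\boldsymbol\Sigma).
$$
Choose for each cluster a $\mathbf c$ that meets this bound, and apply weak duality. ∎

In the fourth step, we round $\mathbf a$. Choose one level set $T_i(s_i)$ for each $i$, so that these sets cover all samples. Choose also an ordering of the clusters, and assign each sample to the first set that contains it. We call the result a *threshold partition* of $\mathbf a$. There are at most $(N+1)^JJ!$ of them.

The algorithm runs through all $t$-profiles with at least two clusters. For each one, it computes $\mathbf a$ with $F_\pi(\mathbf a)\le R(\pi)+1/(tN)$ and lists the threshold partitions of $\mathbf a$. It returns the cheapest among all these partitions and the one-cluster partition. Costs can be compared exactly, because $\exp(NL(\mathcal C))$ is a rational number of polynomial bit length.

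## III. Exact Duality Gap

We begin with an elementary inequality.

**Lemma III.1.** *For $0\le v\le\beta\le1$, let $h_k(v)=\sum_{j=0}^{k-1}(\beta-v)^j(1-v)^{k-1-j}$. Then for every $k\ge2$,*
$$
h_k(v)\ge1+\beta-(k+1)v.
$$

*Proof.* We have $h_2(v)=1+\beta-2v$, and we use induction for $k\ge3$. Direct calculation gives $h_k'=-kh_{k-1}$ and $h_k(0)=1+\beta h_{k-1}(0)$. In particular, $h_k$ is convex on $[0,\beta]$.

If $kv\le\beta$, the tangent at zero and $h_{k-1}(0)\ge1$ give
$$
h_k(v)\ge1+(\beta-kv)h_{k-1}(0)\ge1+\beta-kv.
$$
If $kv>\beta$, then $1+\beta-kv<1$, and the induction hypothesis gives
$$
h_k(v)\ge(1-v)h_{k-1}(v)\ge(1-v)(1+\beta-kv)\ge1+\beta-(k+1)v.\qquad∎
$$

**Lemma III.2.** *For every $J\ge2$ there is a random vector $\boldsymbol\theta\in\Delta_J$ with the following properties.*

*(i) Each $\theta_i$ has a density bounded by $J$.*

*(ii) For every $(a_1,\dots,a_J)\in\Delta_J$ and all nonincreasing functions $\varphi_i:[0,1]\to[0,\infty)$,*
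$$
\mathbb E\min_{i:\,\theta_i\le a_i}\varphi_i(\theta_i)\le J\sum_i a_i\int_0^1\varphi_i(s)\,ds.
$$

*Proof.* The minimum is over a nonempty set, because both vectors sum to one. We will show that, whenever $0\le b_i\le a_i$,
$$
P_0:=\mathbb P\big(\theta_i\notin(b_i,a_i]\text{ for all }i\big)\le J\sum_i a_ib_i.\tag{3}
$$
This implies (ii). Indeed, let $b_i(y)$ be the length of $\{s\in[0,a_i]:\varphi_i(s)>y\}$. If the minimum exceeds $y$, then no $\theta_i$ lies in $(b_i(y),a_i]$. We then integrate (3) over $y\ge0$.

For $J=2$, let $\theta_1$ have density $4\min(s,1-s)$, and put $\theta_2=1-\theta_1$. Then (i) holds, and $\mathbb P(\theta_i\le b_i)\le2b_i^2\le2a_ib_i$. The event in (3) forces $\theta_i\le b_i$ for some $i$, so (3) follows.

For $J\ge3$, let $\boldsymbol\theta$ be uniform on $\Delta_J$, and put $k=J-1$. Then
$$
\mathbb P(\theta_i>s_i\text{ for all }i)=\Big(1-\sum_i s_i\Big)^k\qquad(0\le s_i\le a_i).\tag{4}
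$$
Each coordinate has density $k(1-s)^{k-1}$, so (i) holds.

To bound $P_0$, we use a second random experiment. Throw $k$ balls independently and uniformly into the disjoint union of the intervals $[0,a_i]$. Let $\theta_i'$ be the position of the lowest ball in interval $i$, or $\infty$ if that interval is empty. Then $\boldsymbol\theta'$ also satisfies (4). For $z>0$,
$$
\mathbf 1\{z\notin(b,a]\}=\mathbf 1\{z>0\}-\mathbf 1\{z>b\}+\mathbf 1\{z>a\}.
$$
Multiplying these identities over $i$ shows that (4) determines $P_0$. We may therefore compute $P_0$ with $\boldsymbol\theta'$.

Call a ball in interval $i$ *low* if it lies in $[0,b_i]$, and *high* otherwise. Put $\beta=\sum_i b_i$. For $0\le j<k$, consider the event that ball $j+1$ is the first high ball, that it falls in interval $i$, and that interval $i$ receives no low ball. Its probability is
$$
(\beta-b_i)^j(a_i-b_i)(1-b_i)^{k-1-j}.
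$$
These events are disjoint for distinct pairs $(i,j)$, and each implies $\theta_i'\in(b_i,a_i]$. By Lemma III.1,
$$
1-P_0\ge\sum_i(a_i-b_i)h_k(b_i)\ge(1-\beta)(1+\beta)-J\sum_i(a_i-b_i)b_i.
$$
Thus $P_0\le J\sum_i a_ib_i+\beta^2-J\sum_i b_i^2$. The Cauchy–Schwarz inequality gives $\beta^2\le J\sum_i b_i^2$, which proves (3). ∎

**Lemma III.3.** *For every profile $\pi$ and every $\mathbf a$ satisfying (2), some threshold partition of $\mathbf a$ has $L(\mathcal C)\le JF_\pi(\mathbf a)$.*

*Proof.* The claim is immediate for a profile with one cluster. Otherwise we may assume that $\pi$ has exactly $J$ clusters, by decreasing $J$.

Let $\lambda_{id}(s)$ be the eigenvalues of $\mathbf M_i(T_i(s))$. We split the cost of cluster $i$ into a fixed charge and a price per sample:
$$
\alpha_i(s)=\sum_d\frac{\lambda_{id}(s)}{1+\lambda_{id}(s)},\qquad
\varphi_i(s)=2\log\frac1{\tilde p_i}+\sum_d\Big[\log(1+\lambda_{id}(s))-\frac{\lambda_{id}(s)}{1+\lambda_{id}(s)}\Big].
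$$
The bracket is a nonnegative increasing function of the eigenvalue. Hence $\varphi_i$ is nonnegative and nonincreasing. Also,
$$
\sum_i\tilde p_i\int_0^1(\alpha_i+\varphi_i)\,ds=F_\pi(\mathbf a).\tag{5}
$$

Draw $\boldsymbol\theta$ as in Lemma III.2. Assign sample $n$ to the cluster with the smallest $\varphi_i(\theta_i)$ among those with $\theta_i\le a_{ni}$, breaking ties by index. This is a threshold partition, and $C_i\subseteq T_i(\theta_i)$.

Put $w_i=|C_i|/n_i=p_i/\tilde p_i$. For a nonempty cluster we have $\boldsymbol\Sigma_i/\sigma^2\preceq\mathbf M_i(T_i(\theta_i))/w_i$. The function $w\log(1+\lambda/w)$ is concave in $w$, and its tangent at $w=1$ gives
$$
w\log\Big(1+\frac\lambda w\Big)\le\frac\lambda{1+\lambda}+w\Big[\log(1+\lambda)-\frac\lambda{1+\lambda}\Big].
$$
Combining this with $H(\mathbf p)\le\sum_i p_i\log(1/\tilde p_i)$, we obtain
$$
L(\mathcal C)\le\sum_i\tilde p_i\alpha_i(\theta_i)+\sum_i p_i\varphi_i(\theta_i)
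=\sum_i\tilde p_i\alpha_i(\theta_i)+\frac1N\sum_n\min_{i:\,\theta_i\le a_{ni}}\varphi_i(\theta_i).
$$
By Lemma III.2(i), the first term has expectation at most $J\sum_i\tilde p_i\int\alpha_i$. By Lemma III.2(ii) and (2), the second has expectation at most $J\sum_i\tilde p_i\int\varphi_i$. So (5) gives $\mathbb EL(\mathcal C)\le JF_\pi(\mathbf a)$. ∎

**Theorem III.4.** *For every data set and every $\sigma>0$,*
$$
R_J^*\le L_J^*\le JR_J^*.
$$
*The constant $J$ cannot be lowered, even for bounded one-dimensional data with $N\to\infty$.*

*Proof.* The inequalities follow from weak duality and Lemma III.3.

For sharpness, take $x_n=n/N$, where $J$ divides $N$ and $12N^2\sigma^2\ge1$. A cluster containing a fraction $p$ of the samples has variance at least $(p^2-N^{-2})/12$. Its log-determinant is therefore at least $\log(p^2/(12\sigma^2))$. Hence
$$
L_J^*\ge\log\frac1{12\sigma^2}.
$$
The choice $n_i=N/J$, $c_i=0$, $a_{ni}=1/J$ gives
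$$
R_J^*\le2\log J+\frac1J\log\Big(1+\frac J{\sigma^2}\Big).
$$
Neither bound depends on $N$, and their ratio tends to $J$ as $\sigma\to0$. ∎

**Theorem III.5.** *Let $0<\epsilon\le1$ and $t=\lceil3J/\epsilon\rceil$. The algorithm of Section II returns a partition into at most $J$ clusters with cost at most $(J+\epsilon)L_J^*$. Its running time is $N^{O(J^2/\epsilon)}$ times a polynomial in the input size.*

*Proof.* There are at most $JN^{J(t+1)}$ $t$-profiles, which gives the running time. If the one-cluster partition is optimal, there is nothing more to prove.

Otherwise the profile constructed in Lemma II.1 has at least two clusters, so $R(\pi)\ge2H(\tilde{\mathbf p})\ge1/N$. The computed $\mathbf a$ then has $F_\pi(\mathbf a)\le(1+1/t)R(\pi)$. By Lemmas II.1 and III.3, the output costs at most $J(1+1/t)^2L_J^*\le(J+\epsilon)L_J^*$. ∎

## IV. Hardness of Approximation

Let $G$ be a regular graph on a vertex set $V$, with loops and parallel edges allowed. Let $\mu$ denote the uniform measure on $V$ or on a power of $V$. Let $\mathsf P$ be the random walk operator. Let $e(X,Y)$ be the probability that a uniform directed edge goes from $X$ to $Y$.

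**Small-Set Expansion Hypothesis** [10]. *For every $\eta>0$ there is $\delta\in(0,1/2]$ such that it is NP-hard to distinguish the following two cases.*

- *Yes: some $S$ with $\mu(S)=\delta$ has $e(S,V\setminus S)\le\eta\delta$.*
- *No: every $S$ with $\mu(S)=\delta$ has $e(S,S)\le\eta\delta$.*

Here $\delta|V|$ is an integer, which we may take to be at least $2$. We may also assume $\delta\le\eta$, since otherwise a random choice of $S$ shows that no large graph is a No instance.

Fix a small $\gamma\in(0,1/2)$. Put $K=\lceil J^2\gamma^{-1}\log(1/\gamma)\rceil$, and choose $\tau\in(0,1/2)$ so that
$$
e^2K\Big(1+\log\frac1\gamma\Big)\le\gamma\log\frac1{2\tau}.\tag{6}
$$
Put $m=\lceil\tau^{-1}\log(1/\gamma)\rceil$ and $\kappa=\tau^6/4$. Then choose $\eta$ so that
$$
\eta\le\gamma,\qquad4mK\eta\le1,\qquad20K\eta^{1/5}\le\tau^3\kappa^2\gamma.\tag{7}
$$
Take $\delta$ from the hypothesis, and set $U=\lceil\gamma/\delta\rceil$ and $W=KU$. Then $\gamma\le U\delta\le2\gamma$. For $1\le s\le W$, let $q_s=\lceil\sqrt{U/s}\,\rceil$. We have $q_s=1$ for $s\ge U$, and
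$$
\sum_{s\le U}q_s\le3U,\qquad\prod_{s=1}^W\Big(1+\frac1{sq_s}\Big)\le e^2\,\frac{W+1}{U+1}\le e^2K.\tag{8}
$$

An *item* is a tuple in $V^W$. A *test* is an outcome of the following experiment.

1. For each $s$, choose a *pool* of $q_s$ independent uniform vertices.
2. Given the pools, make $m$ independent *draws*. A draw is an item whose coordinates are generated independently. Coordinate $s$ is obtained by picking a uniform entry of pool $s$ and taking one random walk step.

A test *contains* all coordinate permutations of its draws. It *meets* a set of items if it contains one of them. We list the tests according to their random choices, so that all tests are equally likely. The numbers of items and tests are polynomial in the size of $G$.

**Lemma IV.1.** *In the Yes case, the items can be colored with $J$ colors so that each color class has measure at most $1/J+\gamma$, and at most a fraction $7\gamma$ of the tests meet more than one class.*

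*Proof.* Color an item by the number of its coordinates in $S$, modulo $J$. For a $J$-th root of unity $\omega\ne1$,
$$
|1-\delta+\delta\omega|^W\le\exp(-4W\delta/J^2)\le\gamma.
$$
Fourier inversion gives the bound on the class measures.

All draws of a test have the same color if pools $1,\dots,U$ avoid $S$ and no walk step crosses between $S$ and its complement. The first condition fails with probability at most $3U\delta\le6\gamma$. The second fails with probability at most $2mW\eta\delta\le4mK\eta\gamma\le\gamma$. ∎

**Lemma IV.2.** *In the No case, let $u:V\to[-1,1]$ satisfy $\mathbb Eu^2\le\Lambda\delta$, where $\Lambda\ge1$. Then $\mathbb E|\mathsf Pu|^3\le10\eta^{1/5}\Lambda^2\delta$.*

*Proof.* Every $X\subseteq V$ satisfies
$$
e(X,X)\le2\eta\delta\max\{1,\mu(X)/\delta\}^2.\tag{9}
$$
If $\mu(X)\le\delta$, this follows by enlarging $X$. Otherwise, a random subset of $X$ of measure $\delta$ contains any given pair from $X$ with probability at least $\delta^2/(2\mu(X)^2)$, and (9) follows by averaging.

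Let $w=\mathsf Pu$, so that $|w|\le1$ and $\mathbb Ew^2\le\Lambda\delta$. Put $\rho=\eta^{1/5}$ and $X=\{|u|>\rho\}\cup\{|w|>\rho\}$. Then $\mu(X)\le2\Lambda\delta/\rho^2$. For a uniform directed edge $(v,v')$,
$$
\mathbb E|w|^3\le\mathbb E\big[w(v)^2|u(v')|\big].
$$
Edges with $v'\notin X$ contribute at most $\rho\Lambda\delta$. So do edges with $v\notin X$, by the Cauchy–Schwarz inequality. By (9), the remaining edges contribute at most $8\eta\Lambda^2\delta/\rho^4=8\rho\Lambda^2\delta$. ∎

**Lemma IV.3.** *In the No case, every set of items of measure at least $\gamma$ is met by at least a fraction $1-2\gamma$ of the tests.*

*Proof.* We may close the set under coordinate permutations, since this does not change which tests meet it. Let $g$ equal $1$ on the set and $\tau$ elsewhere. For a single draw $B$, define
$$
Z_s=\mathbb E[g(B)\mid\text{pools }s+1,\dots,W]\in[\tau,1].
$$
Since $B$ is uniform on $V^W$, we have $Z_W\ge\gamma$. We bound the growth of $\log(1/Z_s)$ as $s$ decreases.

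Condition on pools $s+1,\dots,W$, and write $Z=Z_s$. The coordinates $B_1,\dots,B_s$ are still independent and uniform. Their function $\bar g=\mathbb E[g(B)\mid B_1,\dots,B_s]$ is symmetric and has mean $Z$. Let $y(v)=\mathbb E[\bar g\mid B_s=v]$, and write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

For a function of independent variables, the variances of its one-coordinate conditional means sum to at most its variance. The same holds for $\operatorname{Ent}$, by subadditivity of Shannon entropy. Symmetry and $\bar g\le1$ therefore give
$$
\operatorname{Var}y\le\frac1s,\qquad\operatorname{Ent}y\le\frac{Z\log(1/Z)}s.
$$
By Jensen's inequality, both bounds also hold for $\mathsf Py$. Put $\xi=\mathsf Py-Z$. Taylor's formula for $x\log x$ on $[\tau,1]$ gives $\operatorname{Ent}\mathsf Py\ge\mathbb E\xi^2/(2Z)-\mathbb E|\xi|^3/(6\tau^2)$. Hence
$$
\frac{\mathbb E\xi^2}{2Z^2}\le\frac{\log(1/Z)}s+\frac{\mathbb E|\xi|^3}{6\tau^3}.\tag{10}
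$$

Now reveal pool $s$. Then $Z_{s-1}=Z+\bar\xi$, where $\bar\xi$ is the average of $q_s$ independent copies of $\xi$. Taylor's formula for $-\log x$ gives
$$
\mathbb E\log\frac1{Z_{s-1}}\le\log\frac1Z+\frac{\mathbb E\xi^2}{2q_sZ^2}+\frac{\mathbb E|\bar\xi|^3}{3\tau^3}.\tag{11}
$$
Since $|\xi|\le1$, both $\mathbb E|\xi|^3/q_s$ and $\mathbb E|\bar\xi|^3$ are at most $\min\{1/(sq_s),\mathbb E|\xi|^3\}$. This minimum is at most
$$
\epsilon_s=\begin{cases}(sU)^{-1/2},&s\le\kappa U,\\[2pt]10\eta^{1/5}\delta/(\kappa\gamma)^2,&s>\kappa U.\end{cases}
$$
The second case is Lemma IV.2 with $u=y-Z$ and $\Lambda=1/(\kappa\gamma)$. By (7),
$$
\sum_s\epsilon_s\le2\sqrt\kappa+\frac{20K\eta^{1/5}}{\kappa^2\gamma}\le2\tau^3.
$$

Combining (10) and (11) and removing the conditioning, we obtain
$$
\mathbb E\log\frac1{Z_{s-1}}\le\Big(1+\frac1{sq_s}\Big)\mathbb E\log\frac1{Z_s}+\frac{\epsilon_s}{2\tau^3}.
$$
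Iterating and using (8) gives $\mathbb E\log(1/Z_0)\le e^2K(1+\log(1/\gamma))$. By (6) and Markov's inequality, $\mathbb P(Z_0\le2\tau)\le\gamma$.

Given pools with $Z_0>2\tau$, each draw lies in the set with probability at least $\tau$. All $m$ draws then miss it with probability at most $e^{-m\tau}\le\gamma$. ∎

**Theorem IV.4.** *Assume the Small-Set Expansion Hypothesis, and fix integers $J'\ge J\ge2$ and $\epsilon\in(0,1)$. It is NP-hard to find a partition into at most $J'$ clusters with cost at most $(J-\epsilon)L_J^*$. This holds even if all coordinates are integers in $[0,N]$ and $\sigma^2=N^{-\ell}$, for a sufficiently large constant integer $\ell$.*

*Proof.* Let $D$ be the number of tests, and index the coordinates of $\mathbb R^D$ by the tests. Let $Q$ be the least prime with $Q\ge D/\gamma$. For each item $B$ and each $j\in\{0,\dots,Q-1\}$, create a data sample $\mathbf x_{B,j}$. Its entry at the $k$-th test containing $B$ is $j^k\bmod Q$, and its other entries are zero. Thus $N=Q|V|^W$.

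Vandermonde determinants with distinct nodes are nonzero modulo $Q$. So any $D+1$ samples of one item $B$ affinely span the coordinate subspace of the tests containing $B$.

Let $r_i$ be the rank of $\boldsymbol\Sigma_i$. The eigenvalues of $\boldsymbol\Sigma_i$ are at most $DQ^2\le N^3$. The matrix $|C_i|^2\boldsymbol\Sigma_i$ is integral and positive semidefinite, so the product of its nonzero eigenvalues is a positive integer. Together with $0\le H(\mathbf p)\le\log N$, these facts give
$$
(\ell-2)\sum_i p_ir_i\le\frac{L(\mathcal C)}{\log N}\le(\ell+4)\sum_i p_ir_i+2.\tag{12}
$$

In the Yes case, cluster the samples by the colors of their items. Then $r_i$ is at most the number of tests that meet class $i$. Lemma IV.1 gives
$$
\sum_i p_ir_i\le(1/J+\gamma)(1+7J\gamma)D.\tag{13}
$$

In the No case, take any partition into at most $J'$ clusters. Let $X_i$ be the set of items having more than $D$ samples in $C_i$. Then $\mu(X_i)\ge p_i-D/Q\ge p_i-\gamma$, and $r_i$ is at least the number of tests that meet $X_i$. By Lemma IV.3, $r_i\ge(1-2\gamma)D$ whenever $p_i\ge2\gamma$. Hence
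$$
\sum_i p_ir_i\ge(1-2J'\gamma)(1-2\gamma)D.\tag{14}
$$

By (12)–(14), the ratio of the lower bound on $L_{J'}^*$ in the No case to the upper bound on $L_J^*$ in the Yes case exceeds $J-\epsilon$, once $\gamma$ is small and $\ell$ is large. A partition as in the statement would therefore distinguish the two cases. ∎

## V. Conclusion

Decomposing the compression objective across clusters gives a tractable dual problem whose worst-case gap is exactly $J$. Threshold rounding turns this bound into a $(J+\epsilon)$-approximation algorithm. These two results are unconditional. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no polynomial-time method has a constant factor below $J$. In particular, the approximation threshold for two clusters, the case in the experiments of [1], is $2$.

The algorithm is centralized, and the exponent of its running time grows with $J$ and $1/\epsilon$. We leave open whether the same factor can be reached in nearly linear time with the small communication sought in [1].
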